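\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lcx}{\leq_{\mathrm{cx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Gaussian domination of sums of subgaussian vectors]{Gaussian domination of sums of small subgaussian vectors with asymptotically optimal constant}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
By Talagrand's comparison theorem, in the form given by van Handel, a subgaussian vector is dominated in the convex order by a universal multiple of a Gaussian vector. We show that for sums of uniformly small terms the multiple tends to one, uniformly in the dimension. In particular, if $X_1,\ldots,X_n$ are independent vectors whose Laplace transforms are bounded by that of a standard Gaussian vector $G$, then $n^{-1/2}\sum_k X_k$ is dominated by $(1+C(\log en)^{-2/3})G$. The result extends to martingales and to anisotropic bounds, and it gives Gaussian upper estimates with constant $1+o(1)$ for all moments of order $p\geq1$ of all norms.
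\end{abstract}

\maketitle

\section{Introduction}

In \cite{latala} Lata\l a showed that the $p$-th moment, $p\geq3$, of a sum of independent symmetric variables with logarithmically concave tails differs from the Gaussian one by at most $p$ times the largest standard deviation. Lis \cite{lis} extended this to $p\geq 2$ and, for $p\leq4$ and for even $p$, replaced logarithmic concavity by assumptions on moments. So for real sums with small terms, estimates which were known up to universal constants hold with constants close to one.

For random vectors the basic estimate with a universal constant is Talagrand's comparison theorem \cite{tal87}. Write $X\lcx X'$ if $\E f(X)\leq \E f(X')$ for every convex $f\colon\R^d\to\R$, and let $G$ be a standard Gaussian vector. Using an idea of Liu \cite{liu}, van Handel \cite{vh} strengthened Talagrand's theorem as follows (see also \cite{st}). If $X$ is centered and $\mathbf{P}(|\ip{v}{X}|>x)\leq 2e^{-x^2/2}$ for all unit vectors $v$ and all $x\geq0$, then
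\begin{equation}\label{eq:vh}
X\lcx CG,
\end{equation}
where $C$ is universal. One cannot take $C=1$, even if the Laplace transform of $X$ is bounded by that of $G$. Under this assumption the best constant on the line is $\sqrt{\pi/2}$ \cite{zhang}; for the assumption on tails see \cite{dp}.

Here we prove that the constant in \eqref{eq:vh} also tends to one for sums with small terms, at a speed which does not depend on the dimension. Let $X_1,\ldots,X_n$ be random vectors in $\R^d$ adapted to a filtration $(\cF_k)$. Suppose that there are $\cF_{k-1}$-measurable positive semidefinite matrices $A_k$, a deterministic matrix $\Sigma$ and $t\in(0,1]$ such that, almost surely,
\begin{equation}\label{eq:hyp}
\begin{gathered}
\E\big[e^{\ip{\lambda}{X_k}}\,\big|\,\cF_{k-1}\big]\leq e^{\ip{A_k\lambda}{\lambda}/2}\quad\text{for all }\lambda\in\R^d,\ 1\leq k\leq n,\\
A_1+\dots+A_n\preceq\Sigma,\qquad A_k\preceq t\Sigma\quad\text{for }1\leq k\leq n.
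\end{gathered}
\end{equation}
Theorem \ref{thm:main} states that then, with a universal constant $C_0$,
\begin{equation}\label{eq:main}
\sum_{k=1}^nX_k\ \lcx\ \Big(1+\frac{C_0}{(\log (e/t))^{2/3}}\Big)\,\Sigma^{1/2}G .
\end{equation}
Neither symmetry nor independence of the coordinates is assumed. For identically distributed independent terms the assumption on the Laplace transform is necessary, and the limiting constant is optimal for every distribution (Corollary \ref{cor:iid}). We do not know the optimal rate in $t$; it is not faster than linear (Remark \ref{rem:lower}). Consequences for moments, including a comparison with constant exactly one after some terms are deleted, as in \cite{latala,lis}, are given in Section 6.

The sum in \eqref{eq:main} need not be close to a Gaussian vector, and no reverse inequality holds (Remark \ref{rem:noclt}). This separates the result from high-dimensional central limit theorems such as \cite{cck}. For instance, Lindeberg's method with the usual soft maximum \cite{chatterjee} approximates the expected maximum of $e^H$ normalized sums of $n$ bounded terms with an error of order $n^{-1/6}H^{2/3}$. This is $o(\sqrt H)$ only if $H=o(n)$. Our main step, Proposition \ref{prop:finite}, is a one-sided estimate whose error is $o(\sqrt H)$ uniformly in $H$.

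To obtain it we change the soft maximum. The entropy of a random index is replaced by a weighted sum of the amounts of information that noisy observations carry about it, and the inverse temperature grows slowly with the precision of the observation. The gain from one subgaussian term is then bounded by an explicit quantity (Lemma \ref{lem:sub}), and a Gaussian term nearly attains this bound (Lemma \ref{lem:gauss}). This occupies Sections 2 and 3. In Sections 4 and 5 the additive error is removed with the help of Fernique's theorem \cite{fernique} and Liu's tensorization, which we use as in \cite{vh}.

An increasing family of inverse temperatures is familiar from the Parisi formula and Guerra's bound \cite{guerra}. The observation process is Eldan's stochastic localization \cite{eldan} in the form of \cite{em}, and the use of weak side information to control posterior fluctuations goes back to \cite{montanari}. Gaussian observations also underlie Zadik's proof of the majorizing measure theorem \cite{zadik}.

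We use the following notation. The Euclidean and Hilbert--Schmidt norms are both written $|\cdot|$, as is the cardinality of a set. For a positive semidefinite matrix $A$ we put $|x|_A^2=\ip{Ax}{x}$ and $\|\xi\|_A=(\E|\xi|_A^2)^{1/2}$, and $G_A$ is a centered Gaussian vector with covariance $A$. A vector $X$ is \emph{$A$-subgaussian} if $\E e^{\ip{\lambda}{X}}\leq e^{|\lambda|_A^2/2}$ for all $\lambda$; such a vector is centered. We call $S=\sum_kX_k$ a \emph{$t$-admissible sum} if \eqref{eq:hyp} holds with $\Sigma=\Id$. Successive conditioning shows that such a sum is $\Id$-subgaussian. For a finite set $T\subset\R^d$ we write $w(T)=\E\max_{y\in T}\ip{y}{G}$. Mutual information is denoted by $I(\cdot\,;\cdot)$, and logarithms are natural.

\section{Gaussian observations of a random point}

The first lemma combines two classical inequalities for the Gaussian measure.

\begin{lem}\label{lem:lsi}
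Let $\xi$ be a bounded random vector, $U$ a random vector, and $N$ a standard Gaussian vector independent of $(\xi,U)$. Put $Z=\xi+N$. Then
\[
I(Z;U)\leq\tfrac12\,\E\big|\E[\xi\,|\,Z,U]\big|^2 ,
\]
and $Z$ can be coupled with a standard Gaussian vector $N'$ so that
\[
\E|Z-N'|^2\leq\E\big|\E[\xi\,|\,Z]\big|^2 .
\]
\end{lem}

\begin{proof}
The density of $Z$ with respect to the law of $N$ is $\rho(z)=\E e^{\ip{\xi}{z}-|\xi|^2/2}$, and $\nabla\log\rho(Z)=\E[\xi\,|\,Z]$. The logarithmic Sobolev inequality \cite{gross} gives
\begin{equation}\label{eq:lsi}
\E\log\rho(Z)\leq\tfrac12\,\E|\nabla\log\rho(Z)|^2=\tfrac12\,\E\big|\E[\xi\,|\,Z]\big|^2 .
\end{equation}
Talagrand's transportation inequality \cite{tal96} provides a coupling with $\E|Z-N'|^2\leq2\,\E\log\rho(Z)$, which proves the second claim. The information $I(Z;U)$ is at most the mean relative entropy of the conditional law of $Z$ given $U$ with respect to the law of $N$. So the first claim is \eqref{eq:lsi} applied conditionally on $U$.
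\end{proof}

Let $T$ be a finite subset of the Euclidean unit ball and let $\theta$ be a random point of $T$ with law $\pi$. Let $B$ be a standard Brownian motion in $\R^d$. Whenever other random vectors are coupled with $\theta$, we take $B$ independent of the whole family. For $0\leq s<\infty$ define
\[
Y_s=s\theta+B_s,\qquad \cY_s=\sigma(Y_u:u\leq s),\qquad m_s=\E[\theta\,|\,\cY_s],
\]
and let $V_s$ be the conditional covariance matrix of $\theta$ given $\cY_s$. We also put $Y_\infty=m_\infty=\theta$ and $\cY_\infty=\sigma(\theta,B)$.

Let us recall the standard properties of this model (see \cite{em,gsv}). The conditional probability of $\{\theta=y\}$ given $\cY_s$ is proportional to $\pi(y)e^{\ip{y}{Y_s}-s|y|^2/2}$. Hence it depends only on $Y_s$, and $m_s$ is a smooth function of $Y_s$ with derivative $V_s$. The process $W_s=Y_s-\int_0^sm_u\,du$ is a $(\cY_s)$-Brownian motion, and
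\begin{equation}\label{eq:filter}
m_s-m_0=\int_0^sV_u\,dW_u\qquad\text{for }0\leq s\leq\infty.
\end{equation}
If $U$ is coupled with $\theta$, then $U$ and $Y$ are conditionally independent given $\theta$, so
\begin{equation}\label{eq:chain}
I(U;\cY_s)=I(U;Y_s)=I(\theta;Y_s)-I(\theta;Y_s\,|\,U)\leq I(U;\theta).
\end{equation}
Finally, $I(\theta;Y_s)=\frac12\int_0^s\E|\theta-m_u|^2du$ by \cite{gsv}. In particular $I(\theta;Y_s)\leq s/2$. Applying this formula to both terms of the difference in \eqref{eq:chain} and letting $s\to\infty$, we get
\begin{equation}\label{eq:side}
\int_0^\infty\E\big|\E[\theta\,|\,Y_u,U]-m_u\big|^2du\leq2I(U;\theta).
\end{equation}

Now fix $0<\alpha\leq1/3$, $0<s_0<s_1<\infty$ and $\zeta_0>0$. Put $\zeta_1=\zeta_0(s_1/s_0)^\alpha$ and
\[
\zeta(s)=\begin{cases}\zeta_0&\text{for }0\leq s\leq s_0,\\ \zeta_0(s/s_0)^\alpha&\text{for }s_0\leq s\leq s_1,\\ \zeta_1&\text{for }s\geq s_1.\end{cases}
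\]
Since $\alpha^2/(1-2\alpha)\leq1$, we have, for $x\geq1$,
\begin{equation}\label{eq:zeta}
0\leq\zeta'(s)\leq\frac{\alpha\zeta(s)}s,\qquad\zeta(xs)\leq x^\alpha\zeta(s),\qquad\int_0^\infty\zeta'(s)^2ds\leq\frac{\zeta_0^2}{s_0}.
\end{equation}
Let $\omega$ be the measure on $[0,\infty]$ with density $\zeta'/\zeta^2$ on $[0,\infty)$ and an atom of mass $1/\zeta_1$ at $\infty$. Thus
\begin{equation}\label{eq:omega}
\omega([u,\infty])=1/\zeta(u)\qquad\text{for }u\geq0.
\end{equation}
Fix also a positive semidefinite matrix $A$, put $g(u)=(\E|A^{1/2}V_u|^2)^{1/2}$, and define
\[
M_s=\int_0^s\zeta(u)\,dm_u,\qquad\Lambda=\E[M_\infty\,|\,\theta],\qquad D(\pi)=\int_0^\infty\zeta(u)g(u)^2du .
\]

\begin{lem}\label{lem:ident}
The martingale $M$ is bounded, $\E\Lambda=0$, $\|\Lambda\|_A\leq\zeta_1\|\theta\|_A$, and
\begin{gather}
\int M_s\,\omega(ds)=\theta-m_0,\qquad\int\|M_s\|_A^2\,\omega(ds)=D(\pi),\label{eq:id1}\\
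M_\infty=\zeta_0(\theta-m_0)+\int_0^\infty(\theta-m_u)\zeta'(u)\,du,\label{eq:id2}\\
D(\pi)=\E\ip{A\Lambda}{\theta}=\zeta_0\|\theta-m_0\|_A^2+\int_0^\infty\|\theta-m_u\|_A^2\,\zeta'(u)\,du.\label{eq:id3}
\end{gather}
\end{lem}

\begin{proof}
Integration by parts gives $M_s=\zeta_0(m_s-m_0)+\int_0^s(m_s-m_u)\zeta'(u)\,du$. Hence $|M_s|\leq2\zeta_1$, $\E\Lambda=0$, and \eqref{eq:id2} holds. By \eqref{eq:filter} and It\^o's isometry,
\[
\|M_s\|_A^2=\int_0^s\zeta(u)^2g(u)^2du\leq\zeta_1^2\|\theta-m_0\|_A^2,
\]
which gives the bound on $\Lambda$. Both identities in \eqref{eq:id1} follow by changing the order of integration and using \eqref{eq:omega}. The isometry also yields
\[
D(\pi)=\E\ip{AM_\infty}{\theta-m_0}=\E\ip{AM_\infty}{\theta}=\E\ip{A\Lambda}{\theta}.
\]
To finish, insert \eqref{eq:id2} and note that $\E\ip{A(\theta-m_u)}{\theta}=\|\theta-m_u\|_A^2$.
\end{proof}

By \eqref{eq:id1}, the next estimate would be an equality with constant one if $\Lambda$ were replaced by $M_\infty$ and $Y_s$ by $\cY_s$. The slow growth of $\zeta$ makes it possible to average out the noise at a small cost.

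\begin{lem}\label{lem:key}
For every law $\pi$ on $T$,
\[
\int\big\|\E[\Lambda\,|\,Y_s]\big\|_A^2\,\omega(ds)\leq(1+9\alpha^2)D(\pi).
\]
\end{lem}

\begin{proof}
Put $\eta=\Lambda-M_\infty$. As $\Lambda$ is a function of $\theta$,
\[
\E[\Lambda\,|\,Y_s]=\E[\Lambda\,|\,\cY_s]=M_s+\E[\eta\,|\,\cY_s].
\]
Since $\E[\eta\,|\,\theta]=0$, \eqref{eq:id1} shows that $\int\E\ip{AM_s}{\eta}\,\omega(ds)=\E\ip{A(\theta-m_0)}{\eta}=0$. Therefore
\begin{equation}\label{eq:pyth}
\int\big\|\E[\Lambda\,|\,Y_s]\big\|_A^2\,\omega(ds)=D(\pi)+\int\big\|\E[\eta\,|\,\cY_s]\big\|_A^2\,\omega(ds).
\end{equation}

Let $\mathcal{B}_r=\sigma(\theta,B_u:u\leq r)$. Given $\theta$, the vector $m_u$ is a smooth function of $B_u$ with bounded derivative $V_u$. By the Clark--Ocone formula,
\[
m_u-\E[m_u\,|\,\theta]=\int_0^u\E[V_u\,|\,\mathcal{B}_r]\,dB_r .
\]
By \eqref{eq:id2}, $\eta=\int_0^\infty(m_u-\E[m_u\,|\,\theta])\zeta'(u)\,du$. The function $\zeta'$ is bounded and has compact support, so we may change the order of integration and get
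\[
\eta=\int_0^\infty\Psi_r\,dB_r,\qquad\text{where}\quad\Psi_r=\int_r^\infty\E[V_u\,|\,\mathcal{B}_r]\,\zeta'(u)\,du .
\]
Since $\cY_s\subset\mathcal{B}_s$, it follows that
\[
\big\|\E[\eta\,|\,\cY_s]\big\|_A^2\leq\int_0^s\E|A^{1/2}\Psi_r|^2dr\leq\int_0^s\Big(\int_r^\infty g(u)\zeta'(u)\,du\Big)^2dr .
\]
By \eqref{eq:omega}, the last term of \eqref{eq:pyth} is thus at most $\int_0^\infty\psi(r)^2dr$, where
\[
\psi(r)=\frac1{\sqrt{\zeta(r)}}\int_r^\infty g(u)\zeta'(u)\,du\leq\alpha\int_1^\infty\sqrt{\zeta(rx)}\,g(rx)\,x^{\alpha/2-1}dx .
\]
Here we substituted $u=rx$ and used \eqref{eq:zeta}. The function $r\mapsto\sqrt{\zeta(rx)}\,g(rx)$ has norm $\sqrt{D(\pi)/x}$ in $L_2(0,\infty)$. By Minkowski's inequality the norm of $\psi$ is at most
\[
\alpha\sqrt{D(\pi)}\int_1^\infty x^{(\alpha-3)/2}dx=\frac{2\alpha}{1-\alpha}\sqrt{D(\pi)}\leq3\alpha\sqrt{D(\pi)}.\qedhere
\]
\end{proof}

\section{Gaussian bounds for maxima over finite sets}

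We keep the setting of Section 2 and define
\[
R(\pi)=\int I(\theta;Y_s)\,\omega(ds).
\]
This is a nonnegative continuous function on the simplex of laws on $T$. It is strictly concave, because mutual information is concave in the law of the input and the atom at $\infty$ contributes a positive multiple of the entropy of $\pi$. If $U$ is coupled with $\theta$, let $\pi_U$ be the conditional law of $\theta$ given $U$. By \eqref{eq:chain},
\begin{equation}\label{eq:drop}
R(\pi)-\E R(\pi_U)=\int I(U;Y_s)\,\omega(ds).
\end{equation}

\begin{lem}\label{lem:sub}
For every coupling of $\theta$ with an $A$-subgaussian vector $X$,
\[
\E\ip{X}{\theta}+\E R(\pi_X)\leq R(\pi)+\tfrac12D(\pi).
\]
\end{lem}

\begin{proof}
If $X'$ is a copy of $X$ independent of $\cY_s$, then $\E\exp(\ip{X'}{M_s}-\frac12|M_s|_A^2)\leq1$. The variational formula for relative entropy and \eqref{eq:chain} give
\[
\E\ip{X}{M_s}-\tfrac12\|M_s\|_A^2\leq I(X;\cY_s)=I(X;Y_s).
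\]
Integrate with respect to $\omega$ and use \eqref{eq:id1}, \eqref{eq:drop} and $\E X=0$.
\end{proof}

When $A$ is small, a Gaussian vector nearly attains this bound, whatever the law $\pi$ is.

\begin{lem}\label{lem:gauss}
Suppose that $A\preceq t\,\Id$ and $t\zeta_1^2\leq s_0$. For every law $\pi$ on $T$ there is a coupling of $\theta$ with $G_A$ such that
\[
(1+6\alpha^2)\E\ip{G_A}{\theta}+\E R(\pi_{G_A})\geq R(\pi)+\tfrac12D(\pi)-3\alpha^{-2}\zeta_0\|\theta\|_A^2 .
\]
\end{lem}

\begin{proof}
Write $D=D(\pi)$ and $v=\|\theta\|_A^2$. Let $N$ be a standard Gaussian vector independent of $(\theta,B)$, and put
\[
Z=A^{1/2}\Lambda+N,\qquad\widetilde m_u=\E[\theta\,|\,Y_u,Z].
\]
By Lemmas \ref{lem:lsi} and \ref{lem:ident}, $2I(Z;\theta)\leq\|\Lambda\|_A^2\leq\zeta_1^2v$. Hence \eqref{eq:side} and the assumptions on $t$ imply
\begin{equation}\label{eq:stable}
\int_0^\infty\|\widetilde m_u-m_u\|_A^2\,du\leq t\zeta_1^2v\leq s_0v .
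\end{equation}

Conditionally on $Z$ we are in the setting of Section 2, with $\pi_Z$ in place of $\pi$ and $\widetilde m$ in place of $m$. By \eqref{eq:id2}, the vector which then plays the role of $\Lambda$ is
\[
\widetilde\Lambda=\E\Big[\zeta_0(\theta-\widetilde m_0)+\int_0^\infty(\theta-\widetilde m_u)\zeta'(u)\,du\ \Big|\ \theta,Z\Big].
\]
Formula \eqref{eq:id3} shows that $\E D(\pi_Z)\leq D$, because $\|\theta-\widetilde m_u\|_A\leq\|\theta-m_u\|_A$. So Lemmas \ref{lem:ident} and \ref{lem:key}, applied to $\pi_Z$, give
\begin{equation}\label{eq:tilde}
\E[\widetilde\Lambda\,|\,Z]=0,\qquad\int\big\|\E[\widetilde\Lambda\,|\,Y_s,Z]\big\|_A^2\,\omega(ds)\leq(1+9\alpha^2)D .
\end{equation}
Since $B$ is independent of $(\theta,Z)$, we also have $\Lambda=\E[M_\infty\,|\,\theta,Z]$. By \eqref{eq:id2}, the Cauchy--Schwarz inequality, \eqref{eq:stable} and \eqref{eq:zeta},
\begin{equation}\label{eq:close}
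\|\Lambda-\widetilde\Lambda\|_A\leq\zeta_0\|\widetilde m_0-m_0\|_A+\int_0^\infty\|\widetilde m_u-m_u\|_A\,\zeta'(u)\,du\leq2\zeta_0\sqrt v .
\end{equation}

It follows from \eqref{eq:tilde} and \eqref{eq:close} that $\|\E[\Lambda\,|\,Z]\|_A\leq2\zeta_0\sqrt v$. Lemma \ref{lem:lsi} provides a standard Gaussian vector $N'$ with $\E|Z-N'|^2\leq4\zeta_0^2v$. We take $N'$ conditionally independent of $(\theta,B)$ given $Z$, and set $G_A=A^{1/2}N'$. By \eqref{eq:id3}, $\E\ip{Z}{A^{1/2}\theta}=D$, and therefore
\begin{equation}\label{eq:corr}
\E\ip{G_A}{\theta}=D-\E\ip{Z-N'}{A^{1/2}\theta}\geq D-2\zeta_0v .
\end{equation}

On the other hand, the data processing inequality and Lemma \ref{lem:lsi} give
\[
I(G_A;Y_s)\leq I(Z;Y_s)\leq\tfrac12\big\|\E[\Lambda\,|\,Y_s,Z]\big\|_A^2 .
\]
The total mass of $\omega$ is $1/\zeta_0$. Thus, by \eqref{eq:drop}, \eqref{eq:tilde}, \eqref{eq:close} and the triangle inequality in $L_2(\omega)$,
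\begin{align*}
R(\pi)-\E R(\pi_{G_A})&\leq\tfrac12\Big(\sqrt{(1+9\alpha^2)D}+2\sqrt{\zeta_0v}\Big)^2\\
&\leq\tfrac12(1+\alpha^2)(1+9\alpha^2)D+2(1+\alpha^{-2})\zeta_0v\\
&\leq\big(\tfrac12+6\alpha^2\big)D+2(1+\alpha^{-2})\zeta_0v .
\end{align*}
We subtract this from \eqref{eq:corr} multiplied by $1+6\alpha^2$. The claim follows, since $4+12\alpha^2\leq\alpha^{-2}$ for $\alpha\leq1/3$.
\end{proof}

The last two lemmas let us replace the terms of a sum by Gaussian vectors one at a time.

\begin{prop}\label{prop:finite}
Let $S$ be a $t$-admissible sum with $0<t<1$, and let $0<\alpha\leq1/3$. If $T\subset\R^d$ is finite and $|y|\leq\rho$ for all $y\in T$, then
\[
\E\max_{y\in T}\ip{y}{S}\leq(1+6\alpha^2)\,w(T)+4\alpha^{-2}t^{\alpha/3}\rho\sqrt{\log|T|}.
\]
\end{prop}

\begin{proof}
We may assume that $\rho=1$ and $H=\log|T|>0$. Choose
\[
L=t^{-\alpha/(2+2\alpha)},\qquad\zeta_0=\sqrt H/L,\qquad s_0=tL^2H,\qquad s_1=H .
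\]
Then $s_0<s_1$, $\zeta_1=L\sqrt H$, $t\zeta_1^2=s_0$ and $1/L\leq t^{\alpha/3}$. As $I(\theta;Y_s)\leq s/2$ and $I(\theta;Y_\infty)\leq H$, every law $\pi$ on $T$ satisfies
\[
R(\pi)\leq\int_{s_0}^{s_1}\frac{\alpha\,ds}{2\zeta(s)}+\frac H{\zeta_1}\leq\frac{\alpha s_1}{2(1-\alpha)\zeta_1}+\frac H{\zeta_1}\leq\frac{2\sqrt H}L .
\]
For $a\colon T\to\R$ define
\[
h(a)=\max_\pi\Big\{\sum_{y\in T}\pi(y)a(y)+R(\pi)\Big\}.
\]
The maximizer is unique and depends continuously on $a$, and
\begin{equation}\label{eq:soft}
\max_Ta\leq h(a)\leq\max_Ta+2\sqrt H/L .
\end{equation}

Put $c=1+6\alpha^2$ and $b=3\alpha^{-2}\zeta_0$. We claim that if $A\preceq t\,\Id$ and $X$ is $A$-subgaussian, then for every $a$,
\begin{equation}\label{eq:step}
\E h\big(a+\ip{\cdot}{X}\big)\leq\E h\big(a+c\ip{\cdot}{G_A}+b|\cdot|_A^2\big).
\end{equation}
Indeed, given $X$, draw $\theta$ from the maximizer for $a+\ip{\cdot}{X}$, and let $\pi$ be the unconditional law of $\theta$. By Lemma \ref{lem:sub}, the left-hand side of \eqref{eq:step} equals
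\[
\E a(\theta)+\E\ip{X}{\theta}+\E R(\pi_X)\leq\E a(\theta)+R(\pi)+\tfrac12D(\pi).
\]
With the coupling of Lemma \ref{lem:gauss} this is at most
\[
\E\big[a(\theta)+c\ip{\theta}{G_A}+b|\theta|_A^2\big]+\E R(\pi_{G_A}).
\]
Conditioning on $G_A$ and using the definition of $h$, we obtain \eqref{eq:step}.

For $x\in\R^d$ and a positive semidefinite matrix $Q$ let
\[
\Phi(x,Q)=\E h\big(\ip{\cdot}{x+cG_Q}+b|\cdot|_Q^2\big).
\]
Averaging \eqref{eq:step} over an independent $G_Q$ gives $\E\Phi(x+X,Q)\leq\Phi(x,Q+A)$. Put $S_k=X_1+\dots+X_k$ and $Q_k=\Id-A_1-\dots-A_k\succeq0$. Then $S_{k-1}$, $A_k$ and $Q_k$ are $\cF_{k-1}$-measurable, and the conditional law of $X_k$ given $\cF_{k-1}$ is almost surely $A_k$-subgaussian. Hence
\[
\E\Phi(S_k,Q_k)\leq\E\Phi(S_{k-1},Q_{k-1}).
\]
By \eqref{eq:soft} and Jensen's inequality, $\Phi(x,Q)\geq\max_{y\in T}\ip{y}{x}$. Using \eqref{eq:soft} once more, we conclude that
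\[
\E\max_{y\in T}\ip{y}{S}\leq\Phi(0,\Id)\leq c\,w(T)+(3\alpha^{-2}+2)\sqrt H/L .\qedhere
\]
\end{proof}

\section{Maxima over homogeneous sets}

Call a finite set $T\subset\R^d$ \emph{homogeneous} if a group of orthogonal maps acts transitively on it. Let $H(\rho)$ be the logarithm of the least number of closed balls of radius $\rho$, centered in $T$, which cover $T$. Fernique's theorem on stationary Gaussian processes (\cite{fernique}, see also \cite[Theorem 2.1]{vh}) says that for homogeneous $T$,
\begin{equation}\label{eq:fernique}
\int_0^\infty\sqrt{H(\rho)}\,d\rho\leq C_1w(T),
\end{equation}
where $C_1$ is universal. We use it to cut $T$ at widely separated scales while losing almost nothing in $w(T)$.

\begin{lem}\label{lem:cut}
Let $T$ be homogeneous and $K\geq2$. There are a point $y_0$, finite sets $\Delta_0,\ldots,\Delta_{J-1}$ and numbers $\rho_j\geq\max_{y\in\Delta_j}|y|$ such that $T\subset y_0+\Delta_0+\dots+\Delta_{J-1}$ and
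\[
\sum_{j<J}w(\Delta_j)\leq\Big(1+\frac{6C_1}{\log K}\Big)w(T),\qquad\sum_{j<J}\rho_j\sqrt{\log|\Delta_j|}\leq\frac{C_1K}{\log K}\,w(T).
\]
\end{lem}

\begin{proof}
We have
\[
\int_1^K\sum_{j\in\mathbb{Z}}\rho K^{-j}\sqrt{H(\rho K^{-j})}\,\frac{d\rho}\rho=\int_0^\infty\sqrt{H(\rho)}\,d\rho .
\]
So by \eqref{eq:fernique} there is a sequence $\rho_j=\rho_0K^{-j}$, with $\rho_0$ larger than the diameter of $T$, such that
\begin{equation}\label{eq:sparse}
\sum_{j\geq0}\rho_j\sqrt{H(\rho_j)}\leq\frac{C_1}{\log K}\,w(T).
\end{equation}
Let $T_j\subset T$ be a $\rho_j$-net with $\log|T_j|=H(\rho_j)$. Then $T_0$ consists of one point $y_0$, and $T_J=T$ for some $J\geq1$. For $y\in T_{j+1}$ choose $p_j(y)\in T_j$ with $|y-p_j(y)|\leq\rho_j$, and let
\[
\Delta_j=\{y-p_j(y):y\in T_{j+1}\}.
\]
The inclusion is clear. The second estimate follows from \eqref{eq:sparse}, as $\rho_j=K\rho_{j+1}$ and $|\Delta_j|\leq|T_{j+1}|$.

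For the first estimate put $r_j=\sum_{i\geq j}\rho_i\leq2\rho_j$ and
\[
F_j(y)=\max\{\ip{z-y}{G}:z\in T,\ |z-y|\leq r_j\},\qquad y\in T.
\]
By homogeneity, $w_j=\E F_j(y)$ does not depend on $y$, and $0\leq w_j\leq w(T)$. The ball of radius $r_{j+1}$ around $y\in T_{j+1}$ is contained in the ball of radius $r_j$ around $p_j(y)$. Hence $\ip{y-p_j(y)}{G}+F_{j+1}(y)\leq F_j(p_j(y))$, and
\[
w(\Delta_j)\leq\E\max_{T_j}F_j-\E\min_{T_{j+1}}F_{j+1}.
\]
Each $F_j(y)$ is an $r_j$-Lipschitz function of $G$, so by Gaussian concentration $\E e^{\beta(F_j(y)-w_j)}\leq e^{\beta^2r_j^2/2}$ for all real $\beta$. It follows that
\[
w(\Delta_j)\leq w_j-w_{j+1}+r_j\sqrt{2H(\rho_j)}+r_{j+1}\sqrt{2H(\rho_{j+1})}.
\]
We sum over $j$ and use \eqref{eq:sparse} together with $4\sqrt2\leq6$.
\end{proof}

\begin{prop}\label{prop:hom}
There is a universal constant $C_2$ such that for every $t$-admissible sum $S$ with $t\leq e^{-27}$ and every homogeneous set $T$,
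\[
\E\max_{y\in T}\ip{y}{S}\leq\big(1+C_2(\log(1/t))^{-2/3}\big)\,w(T).
\]
\end{prop}

\begin{proof}
Let $\alpha=(\log(1/t))^{-1/3}\leq1/3$ and $K=\exp(\alpha^{-2}/6)\geq2$, so that $t^{\alpha/3}=K^{-2}$. Take the sets $\Delta_j$ from Lemma \ref{lem:cut} and apply Proposition \ref{prop:finite} to each of them. Since $\E\ip{y_0}{S}=0$,
\begin{align*}
\E\max_{y\in T}\ip{y}{S}&\leq\sum_{j<J}\E\max_{y\in\Delta_j}\ip{y}{S}\\
&\leq\Big((1+6\alpha^2)(1+36C_1\alpha^2)+\frac{24C_1}K\Big)w(T).
\end{align*}
It remains to note that $1/K\leq1/\log K=6\alpha^2$.
\end{proof}

\section{Arbitrary convex functions}

Proposition \ref{prop:hom} does not involve the dimension, so it can be tensorized. For an integrable random vector $X$ and a law $\mu$ on a finite set $T\subset\R^d$ put
\[
\mathcal{W}(X,\mu)=\sup\E\ip{X}{\theta},
\]
where the supremum is over all couplings of $X$ with a point $\theta$ of law $\mu$. This is a continuous function of $\mu$ \cite[Lemma 4.1]{vh}. If the weights of $\mu$ are rational and $q$ is a multiple of their common denominator, let $T_q(\mu)\subset(\R^d)^q$ be the set of sequences in which each $y\in T$ occurs exactly $q\mu(y)$ times. Liu's tensorization principle (\cite{liu}, \cite[Proposition 3.1]{vh}) states that along such $q$,
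\begin{equation}\label{eq:liu}
\mathcal{W}(X,\mu)=\lim_{q\to\infty}\frac1q\,\E\max_{(y_i)\in T_q(\mu)}\sum_{i=1}^q\ip{y_i}{X^{(i)}},
\end{equation}
where the $X^{(i)}$ are independent copies of $X$.

\begin{thm}\label{thm:main}
There is a universal constant $C_0\geq1$ with the following property. If $X_1,\ldots,X_n$ are random vectors in $\R^d$ which satisfy \eqref{eq:hyp}, then for every convex function $f\colon\R^d\to\R$,
\[
\E f\Big(\sum_{k=1}^nX_k\Big)\leq\E f\big(c(t)G_\Sigma\big),\qquad\text{where}\quad c(t)=1+\frac{C_0}{(\log(e/t))^{2/3}}.
\]
\end{thm}

\begin{proof}
The vectors $X_k$ lie almost surely in the range of $\Sigma$. After a linear change of variables we may therefore assume that $S=\sum_kX_k$ is $t$-admissible. By Jensen's inequality, $cG\lcx c'G$ whenever $0\leq c\leq c'$. Hence for $t>e^{-27}$ the claim follows from \eqref{eq:vh}, provided $C_0$ is large. For $t\leq e^{-27}$ it is enough to show that $S\lcx cG$ with $c=1+C_2(\log(1/t))^{-2/3}$.

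Take $q$ independent copies of the sequence $(X_k,A_k,\cF_k)$. The vectors $(X_k^{(1)},\ldots,X_k^{(q)})$ satisfy \eqref{eq:hyp} in $\R^{dq}$ for the product filtration, with the block diagonal matrices $A_k^{(1)}\oplus\dots\oplus A_k^{(q)}$, with $\Sigma=\Id$, and with the same $t$. So $(S^{(1)},\ldots,S^{(q)})$ is a $t$-admissible sum. The set $T_q(\mu)$ is homogeneous, since the permutations of the $q$ blocks act transitively on it. Proposition \ref{prop:hom} and \eqref{eq:liu} give
\[
\mathcal{W}(S,\mu)\leq c\,\mathcal{W}(G,\mu),
\]
first for rational $\mu$ and then, by continuity, for all finitely supported $\mu$.

Now let $f(x)=\max_{y\in T}(\ip{y}{x}+a(y))$ with $T$ finite, and let $\mu$ be the law of a measurably chosen maximizer for $x=S$. Then
\[
\E f(S)\leq\mathcal{W}(S,\mu)+\int a\,d\mu\leq c\,\mathcal{W}(G,\mu)+\int a\,d\mu\leq\E f(cG).
\]
Every convex function on $\R^d$ is an increasing limit of functions of this form, and monotone convergence completes the proof.
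\end{proof}

\begin{rem}\label{rem:lower}
The factor $c(t)$ cannot be replaced by $1+o(t)$, even for $d=1$. Let $n$ be odd and let $e_n$ be the mean absolute value of a sum of $n$ independent Rademacher variables. Then $e_{n+2}/e_n=(n+2)/(n+1)$, so the sequence $e_n^2/(n+\frac12)$ is decreasing. By the central limit theorem it tends to $(\E|G|)^2$. Taking $f(x)=|x|$, we see that for $t=1/n$ the factor must be at least $\sqrt{1+t/2}$.
\end{rem}

\begin{rem}\label{rem:noclt}
Let the $X_k$ be independent and uniform on $\{-n^{-1/2},n^{-1/2}\}^d$. Their sum $S$ is $1/n$-admissible and has covariance $\Id$. However, $\|S\|_\infty\leq\sqrt n$, whereas $\E\|G\|_\infty\to\infty$ as $d\to\infty$. So Theorem \ref{thm:main} cannot be reversed with a constant independent of the dimension.
\end{rem}

\section{Moments of sums of subgaussian vectors}

We first record the estimates for norms.

\begin{cor}\label{cor:norms}
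Let $X_1,\ldots,X_n$ satisfy \eqref{eq:hyp} and put $S=\sum_kX_k$. For every norm $\|\cdot\|$ on $\R^d$ and every $p\geq1$,
\[
(\E\|S\|^p)^{1/p}\leq c(t)\,(\E\|G_\Sigma\|^p)^{1/p}.
\]
Moreover, if $\sigma=\max_{|x|\leq1}\|\Sigma^{1/2}x\|$, then for $u\geq0$,
\[
\mathbf{P}\Big(\|S\|>c(t)\big(\E\|G_\Sigma\|+\sigma u\big)\Big)\leq e^{-u^2/2}.
\]
\end{cor}

\begin{proof}
The functions $\|x\|^p$ and $e^{\beta\|x\|}$, $\beta\geq0$, are convex. The first claim is thus a case of Theorem \ref{thm:main}. By the theorem and Gaussian concentration,
\[
\E e^{\beta\|S\|/c(t)}\leq\E e^{\beta\|G_\Sigma\|}\leq e^{\beta\E\|G_\Sigma\|+\beta^2\sigma^2/2},
\]
and the second claim follows from Markov's inequality.
\end{proof}

For identically distributed terms the theorem identifies the limit of the best constants in \eqref{eq:vh}. It is determined by the Laplace transform, and in general not by the covariance.

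\begin{cor}\label{cor:iid}
Let $X_1,X_2,\ldots$ be independent copies of a vector $X$, and let $\sigma<\infty$ be the least nonnegative number for which $X$ is $\sigma^2\Id$-subgaussian. Let $c_n$ be the infimum of all $c\geq0$ such that $n^{-1/2}\sum_{k\leq n}X_k\lcx cG$. Then
\[
\sigma\leq c_n\leq\big(1+C_0(\log en)^{-2/3}\big)\sigma .
\]
\end{cor}

\begin{proof}
The upper bound is Theorem \ref{thm:main} with $t=1/n$. If the domination holds with a constant $c$, then the test function $e^{\sqrt n\ip{\lambda}{x}}$ gives $(\E e^{\ip{\lambda}{X}})^n\leq e^{nc^2|\lambda|^2/2}$, so $c\geq\sigma$.
\end{proof}

In \cite{latala,lis} moments are compared with constant one after some terms have been deleted. In the subgaussian case a vanishing fraction of the terms suffices for all convex functions in all dimensions.

\begin{cor}\label{cor:delete}
Let $X_1,\ldots,X_n$ be independent $\Id$-subgaussian vectors and let $G_1,\ldots,G_n$ be independent standard Gaussian vectors. If $m$ is an integer with $4C_0n(\log en)^{-2/3}\leq m<n$, then
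\[
\sum_{k=m+1}^nX_k\ \lcx\ \sum_{k=1}^nG_k .
\]
\end{cor}

\begin{proof}
Put $\delta=2C_0(\log en)^{-2/3}$. The assumption on $m$ gives $\delta<1/2$, hence $n\geq3$, and also
\[
n-m\leq n(1-2\delta)\leq n(1+\delta)^{-2}.
\]
So $X_{m+1},\ldots,X_n$ satisfy \eqref{eq:hyp} with $\Sigma=n(1+\delta)^{-2}\Id$ and $t=e/n$. Since $\log n\geq\frac12\log en$, we have $c(t)\leq1+\delta$. Finally, $(1+\delta)G_\Sigma$ has the same law as $\sum_kG_k$.
\end{proof}

Diakonikolas, Hopkins, Pensia and Tiegel \cite{dhpt} proved that the even moment bounds of a subgaussian vector can be certified by sums of squares, at the cost of a universal constant. For sums with small terms this cost also disappears in the limit.

\begin{cor}\label{cor:sos}
Let $X_1,\ldots,X_n$ satisfy \eqref{eq:hyp} and put $S=\sum_kX_k$. There is a coupling in which $S=c(t)\E[G_\Sigma\,|\,S]$. For every positive integer $r$ the form
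\[
\lambda\mapsto c(t)^{2r}\,\E\ip{\lambda}{G_\Sigma}^{2r}-\E\ip{\lambda}{S}^{2r}
\]
is a sum of squares of polynomials.
\end{cor}

\begin{proof}
By Strassen's theorem \cite{strassen}, the existence of the coupling is equivalent to $S\lcx c(t)G_\Sigma$. The binary form $y^{2r}-x^{2r}-2rx^{2r-1}(y-x)$ is nonnegative by convexity, and hence it is a sum of squares. Substitute $x=\ip{\lambda}{S}$ and $y=c(t)\ip{\lambda}{G_\Sigma}$, and take expectations. The last term has mean zero, and the sums of squares of degree $2r$ form a closed convex cone.
\end{proof}

\end{document}
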